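# Global Stability of the Stochastic Proximal Polyak Step Size on Tame Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal Polyak step size (`ProxSPS`) trains nonconvex models over a wide range of learning rates. Its nonconvex theory, however, requires small step sizes and global regularity constants, which do not exist even for matrix factorization. We prove that `ProxSPS` with weight decay cannot diverge on a finite sum of losses that are definable in an o-minimal structure and whose subgradients grow at most polynomially. This class includes residual networks and transformers.

For every step size sequence, starting point and order of the samples, the iterates are bounded. They shrink, exponentially in the cumulative weight decay, to a ball that depends only on the problem. With the usual decaying schedules, at any scale, they converge to the set of stationary points. For the non-proximal Polyak step size we prove boundedness with a sharp threshold on its scaling constant, and show that it can shrink the weights exponentially more slowly. The proofs rest on a new inequality in o-minimal geometry for cycles of arbitrary length.

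## 1 Introduction

We study the regularized finite-sum problem

$$
\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x):=\frac1N\sum_{i=1}^N f_i(x)+\varphi(x),\qquad \varphi(x):=\frac\lambda2\|x\|^2+\varphi_0(x).
$$

Here $\lambda>0$, and $\varphi_0$ is convex and Lipschitz, for instance zero or an $\ell_1$-penalty. Each $f_i$ is the loss of a sample or mini-batch and has a known lower bound $C_i$. Given an index $i_k$, a subgradient $g_k\in\partial f_{i_k}(x^k)$ and a step size $\alpha_k>0$, the method of Schaipp, Gower and Ulbrich (2023) computes

$$
x^{k+1}=\operatorname*{arg\,min}_y\ \max\{f_{i_k}(x^k)+\langle g_k,y-x^k\rangle,\,C_{i_k}\}+\varphi(y)+\frac1{2\alpha_k}\|y-x^k\|^2. \tag{ProxSPS}
$$

Without the truncation at $C_{i_k}$ this is proximal `SGD`, which can diverge already for the loss $x^4$. We ask whether the truncation rules out divergence on the nonconvex problems for which the method is used.

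### 1.1 Background and Contributions

**Polyak step size.** Stochastic versions of Polyak's rule were developed by Asi and Duchi (2019), Berrada et al. (2020) and Loizou et al. (2021). Their appeal is that they tolerate large step sizes, which Schaipp et al. (2023) observed for `ProxSPS` on matrix factorization and residual networks. The nonconvex guarantees in that paper assume small step sizes and global constants. Schaipp, Gower and Taylor (2026) quantify the tolerance to large steps for convex losses, while their weakly convex bound again restricts the step size.

*Contribution.* We prove that `ProxSPS` is stable for all step sizes (Theorem 5) and deduce convergence (Theorems 6 and 7). We need no convexity, weak convexity, global smoothness, interpolation or bound on the gradient noise.

**Bounded iterates and tame functions.** The losses of deep learning are *tame*, that is, definable in an o-minimal structure. Davis et al. (2020) proved that the stochastic subgradient method accumulates at stationary points of tame functions, provided that its iterates are bounded. Boundedness is known when the regularizer outgrows the subgradients (Duchi and Ruan, 2018), or when the steps are small enough for the given problem and starting point (Josz and Lai, 2023; Xiao et al., 2023). Asi and Duchi (2019) showed that truncated models are stable for convex losses with polynomially growing subgradients.

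*Contribution.* For finite sums, we show that tameness can replace convexity. The resulting bound is deterministic and holds for adversarial sampling. It extends to other Polyak-type rules on coercive losses (Theorem 2).

**Lyapunov functions.** On our problem class, a step can increase both $\psi$ and the norm, however large the iterate is. Recent analyses follow subgradient sequences from one stratum of a Lipschitz stratification to the next (Lai and Song, 2025; Chzhen and Schechtman, 2026). Such stratifications, introduced by Mostowski (1985), need not exist once the exponential function is definable, as it must be for softmax and cross-entropy.

*Contribution.* We show that, far from the origin, all the losses can be treated simultaneously as if they were homogeneous (Theorem 1). This follows from a cycle inequality that is valid in every o-minimal structure (Theorem 8).

Section 3 states the geometric result and applies it to the plain Polyak step size. Section 4 treats `ProxSPS`. The geometric proofs are in the appendix.

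## 2 Preliminaries

### 2.1 Notation

Replacing $f_i$ by $f_i-C_i$, we take $C_i=0$ throughout. We write

$$
\Delta_k:=x^{k+1}-x^k,\qquad \mu_k:=\frac{\alpha_k\lambda}{1+\alpha_k\lambda}\in(0,1),\qquad A_k:=\sum_{j<k}\mu_j .
$$

When discussing a single step we drop the index $k$ and write $x^+$ for $x^{k+1}$. We set $\operatorname{dist}(x,\emptyset)=\infty$.

### 2.2 General assumptions

We fix an o-minimal structure on the real field, to which the word *definable* refers. By Speissegger (1999), we may assume that it contains the exponential function.

**Assumption 1.** Each $f_i:\mathbb R^n\to[0,\infty)$ is locally Lipschitz and definable. The function $\varphi_0$ is convex, Lipschitz and definable.

**Assumption 2.** There are $C,q\ge1$ such that $\|g\|\le C(1+\|x\|)^q$ for all $i$, all $x$ and all $g\in\partial f_i(x)$.

Definability and polynomial growth of derivatives are preserved under composition. The assumptions therefore hold, with squared or cross-entropy loss, for networks built from affine layers, skip connections, pooling, ReLU, GELU, sigmoid, softmax attention, and normalization layers with a positive stabilizing constant.

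### 2.3 Tame geometry

We use the standard results on definable sets: the monotonicity theorem and its uniform version for families, $C^r$ cell decomposition, definable choice, and the inequality $\dim(\overline X\setminus X)<\dim X$ (van den Dries and Miller, 1996). In particular, a bounded definable function $b(t)$ satisfies $tb'(t)\to0$ as $t\to\infty$.

The symbol $\partial f_i$ denotes the Clarke subdifferential. It obeys the *projection formula* (Bolte et al., 2007): there is a finite partition of $\mathbb R^n$ into definable $C^1$ manifolds, called strata, on which every $f_i$ is $C^1$ and

$$
df_i(x)v=\langle g,v\rangle\quad\text{for all }g\in\partial f_i(x)\text{ and all }v\text{ tangent to the stratum of }x. \tag{1}
$$

Definable conservative fields also satisfy (1) (Bolte and Pauwels, 2021, Thm. 4). Theorems 1, 2, 5 and 6 hold, with the same proofs, if $\partial f_i$ is such a field with convex values. They thus cover the output of backpropagation.

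## 3 The unregularized case

### 3.1 Euler's inequality along sequences

If $f_i$ is positively homogeneous of degree $p$, Euler's identity gives $\langle g,x\rangle=pf_i(x)$. One can then bound Polyak steps by expanding $\|x^{k+1}\|^2$.

This fails for general tame losses. For $f(x)=x_1^4(x_2-1)^2$ and $x_2=3/4$, we have $\langle\nabla f(x),x\rangle=-x_1^4/8$, which no amount of weight decay offsets for all $x_1$. The next theorem restores the argument by replacing $x^k$ with a nearby vector $v_k$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $p,\varepsilon>0$. The following holds for all sufficiently large $R$. For any points $x^j,\dots,x^l$ of norm at most $36R$, there are vectors $v_j,\dots,v_{l-1}$ with $\|v_k-x^k\|\le\varepsilon R$ such that*

$$
\langle g,v_k\rangle\ge(p-\varepsilon)f_i(x^k)-\varepsilon R^p\qquad\text{for all }i\text{ and all }g\in\partial f_i(x^k), \tag{2}
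$$

*and*

$$
\tfrac12\|x^l\|^2\le\tfrac12\|x^j\|^2+\varepsilon R^2+\sum_{k=j}^{l-1}\Big[\langle v_k,\Delta_k\rangle+(\tfrac12+\varepsilon)\|\Delta_k\|^2+R^{-q}\|\Delta_k\|\Big]. \tag{3}
$$

The proof is in Appendix A.2. Neither the threshold on $R$ nor the error $\varepsilon R^2$ depends on the number of points. A termwise replacement of $x^k$ by $v_k$ would instead cost $\varepsilon R\sum_k\|\Delta_k\|$, which is not under control.

### 3.2 Stability of `SPS`

For $c,\gamma_b>0$, consider any sequence with

$$
x^{k+1}=x^k-\gamma_kg_k,\qquad 0\le\gamma_k\le\gamma_b,\qquad c\,\gamma_k\|g_k\|^2\le f_{i_k}(x^k), \tag{4}
$$

where the indices $i_k$ are arbitrary. This includes `SPS`$_{\max}$ (Loizou et al., 2021). With bounded step sizes, it also includes the truncated model `SPS` for $c=1$, and `NGN` (Orvieto and Xiao, 2024) for $c=1/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $f_i(x)\ge c_0\|x\|^p$ for all $i$ and all large $\|x\|$, where $c_0>0$ and $2cp>1$. Then there is $R_0$ such that every sequence (4) satisfies*

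$$
\sup_k\|x^k\|\le4\max\{R_0,\|x^0\|\}.
$$

*Proof.* Choose $\varepsilon\le1/2$ so small that $p':=p-\varepsilon-\varepsilon/c_0$ satisfies $cp'>\frac12+\varepsilon$. If $R$ is large and $\|x^k\|\ge R$, then (2) gives $\langle g_k,v_k\rangle\ge p'f_{i_k}(x^k)$.

First apply Theorem 1 to a constant sequence $x,x$ with $R=\|x\|$. We get $p'f_i(x)\le(1+\varepsilon)\|x\|\|g\|$, so $\|\Delta\|\le f_i(x)/(c\|g\|)\le2\|x\|$ for large $\|x\|$. Steps from a bounded set are bounded. Hence, for large $R$, $\|x\|\le R$ implies $\|x^+\|\le3R$.

If $R\le\|x^k\|\le4R$, the $k$-th summand in (3) is at most

$$
-\gamma_k\Big[\big(p'-\tfrac{1/2+\varepsilon}{c}\big)f_{i_k}(x^k)-R^{-q}\|g_k\|\Big].
$$

This is nonpositive for large $R$, by Assumption 2. Suppose that $\|x^0\|\le R$ and that $l$ is the first index with $\|x^l\|>4R$. Let $j-1$ be the last earlier index with $\|x^{j-1}\|\le R$. Then (3) yields $16R^2<\|x^l\|^2\le9R^2+R^2$, a contradiction. ∎

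**Remark 1.** The threshold $1/(2p)$ for $c$ is sharp when $p>2$. For $f(x)=|x|^p$ and large $|x|$, `SPS`$_{\max}$ reads $x^+=(1-\frac1{cp})x$, which diverges if $2cp<1$.

## 4 The regularized case

### 4.1 A single step of `ProxSPS`

From now on the losses need not be coercive.

**Lemma 3.** *For each step of `ProxSPS` there are $u\in[0,1]$ and $h\in\partial\varphi_0(x^+)$ such that, with $\gamma:=u\mu/\lambda$ and $\tilde x:=x+h/\lambda$,*

$$
\Delta=-\alpha(ug+\lambda x^++h)=-\mu\tilde x-\gamma g. \tag{5}
$$

*The number $f_i(x)+\langle g,\Delta\rangle$ is nonnegative if $u>0$ and nonpositive if $u<1$. Moreover,*

$$
\|\Delta\|^2\le\mu^2\|\tilde x\|^2+2\gamma f_i(x). \tag{6}
$$

*Proof.* The first two claims are the optimality conditions of the update. They give

$$
\|\Delta\|^2=-\mu\langle\tilde x,\Delta\rangle-\gamma\langle g,\Delta\rangle\le\tfrac12\mu^2\|\tilde x\|^2+\tfrac12\|\Delta\|^2+\gamma f_i(x).\qquad∎
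$$

The next proof uses curve selection at infinity, as in the study of asymptotic critical values (Kurdyka et al., 2000).

**Lemma 4.** *Let Assumption 1 hold. Then $\|x^+\|\le(1-\mu)\|x\|+o(\|x\|)$ as $\|x\|\to\infty$, uniformly in $\alpha$, $i$ and $g$. In particular, for large $R$, $\|x\|\le R$ implies $\|x^+\|\le2R$.*

*Proof.* Fix $\varepsilon>0$. We claim that, for large $\|x\|$ and all $g\in\partial f_i(x)$,

$$
\langle g,x\rangle\ge f_i(x)-\varepsilon\|x\|\|g\|-\varepsilon\|x\|^2. \tag{7}
$$

Otherwise (7) fails along a definable curve $(x(t),g(t))$ with $\|x(t)\|=t\to\infty$. Since $x(t)/t$ is bounded, $tx'(t)=x(t)+o(t)$. The function $f_i(x(t))/t+\varepsilon t$ tends to infinity, so it is eventually increasing. The curve eventually stays in one stratum, and (1) gives $t\langle g(t),x'(t)\rangle\ge f_i(x(t))-\varepsilon t^2$. Thus (7) holds on the curve for large $t$, a contradiction.

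By Lemma 3, $\gamma\langle g,x^+\rangle\ge\gamma(\langle g,x\rangle-f_i(x))$. Using (7) and $\gamma\le1/\lambda$, we obtain

$$
\|x-\mu\tilde x\|^2=\|x^++\gamma g\|^2\ge\|x^+\|^2-(\varepsilon^2+2\varepsilon/\lambda)\|x\|^2.
$$

The first claim follows because $\tilde x-x$ is bounded. For the second, note that by (5) steps from a bounded set are bounded uniformly in $\alpha$. ∎

If $\inf_k\alpha_k>0$, Lemma 4 already shows that the iterates are bounded, even without Assumption 2. Exact convergence generally needs $\alpha_k\to0$. The error in Lemma 4 can then dominate the contraction, and we need Theorem 1.

### 4.2 Convergence analysis

#### 4.2.1 Stability for all step sizes

**Theorem 5.** *Let Assumptions 1 and 2 hold. There is a radius $R_0$, depending only on $f_1,\dots,f_N$ and $\varphi$, such that the iterates of `ProxSPS` satisfy*

$$
\|x^k\|\le\max\big\{R_0,\ 6e^{-A_k/100}\|x^0\|\big\}\qquad\text{for all }k\ge0.
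$$

*This holds for every $x^0$, all step sizes $\alpha_k>0$, all indices $i_k$ and all subgradients $g_k\in\partial f_{i_k}(x^k)$.*

*Proof.* We use Theorem 1 with $p=2$ and $\varepsilon=\min\{1,\lambda\}/100$. Suppose that $R\le\|x^k\|\le18R$ for $j\le k<l$. Then $\|x^l\|\le36R$ by Lemma 4.

For one of these steps put $E:=\mu\|x\|^2+2\gamma f_i(x)$. For large $R$ we have $\langle v,\tilde x\rangle\ge0.98\|x\|^2$. Hence (2), (5) and $\gamma\le\mu/\lambda$ give

$$
\langle v,\Delta\rangle\le-0.98\,\mu\|x\|^2-1.99\,\gamma f_i(x)+0.01\,\mu R^2\le-0.97E.
$$

By (6), $\|\Delta\|^2\le1.01E$. By (5) and Assumption 2, $R^{-q}\|\Delta\|=O(\mu)$, which is at most $0.01E$. Each summand in (3) is therefore at most $-E/3$. So there is $R_1$ such that, for all $R\ge R_1$ and all such stretches of iterates,

$$
\|x^l\|^2+\frac23\sum_{k=j}^{l-1}\mu_k\|x^k\|^2\le\|x^j\|^2+R^2. \tag{8}
$$

*No escape.* Let $R\ge R_1$. If an iterate has norm at most $R$, then all later iterates have norm at most $3R$. Otherwise, let $l$ be the first later index with $\|x^l\|>3R$, and let $j-1$ be the last index before $l$ with $\|x^{j-1}\|\le R$. Then $\|x^j\|\le2R$, and (8) gives $9R^2<5R^2$.

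*Halving.* Fix $j$ and put $m_j:=\max\{\|x^j\|,6R_1\}$ and $R:=m_j/6$. All later iterates have norm at most $18R=3m_j$. Suppose that $A_l-A_j\ge56$. Some $k\in[j,l)$ must have $\|x^k\|<R$, since otherwise (8) gives $\frac23\cdot56\le37$. Consequently $\|x^l\|\le3R=m_j/2$.

Now split the iterations into consecutive stretches on which $A$ increases by an amount in $[56,57)$. At least $A_k/57-1$ of them are complete at time $k$. Thus

$$
\|x^k\|\le3\max\{6R_1,\,2^{1-A_k/57}\|x^0\|\},
$$

and we can take $R_0=18R_1$. ∎

**Remark 2.** Definability cannot be dropped. Let $\varphi_0=0$ and

$$
f(x)=x^4\exp\big(-\tfrac{5\ln2}{2\pi}\sin(2\pi\log_2|x|)\big),\qquad f(0)=0.
$$

This function is nonnegative and $C^2$, and it satisfies Assumption 2. At $x=2^j$ we have $f(x)=x^4$ and $f'(x)=-x^3$, so $x^+=2x$ whenever $x^2\ge2\lambda+1/\alpha$. For constant or polynomially decaying step sizes, `ProxSPS` diverges from every large power of two.

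#### 4.2.2 Convergence to stationary points

Put $H:=\frac1N\sum_i\partial f_i+\partial\varphi$ and $Z:=\{x:0\in H(x)\}$. If the losses are Clarke regular, for instance $C^1$ or weakly convex, then $H=\partial\psi$. Under random sampling, we take $g_k$ from fixed measurable selections of the $\partial f_i$. The next two theorems are proved in Appendix A.4.

**Theorem 6.** *Let Assumptions 1 and 2 hold and let $\sum_k\alpha_k=\infty$. Assume one of the following.*

*a) The indices are independent and uniform, and $\alpha_k\ln k\to0$.*

*b) Each epoch of $N$ iterations uses every index once, in any order, and $\alpha_k$ is constant within epochs and tends to zero.*

*Then $\psi(x^k)$ converges and $\operatorname{dist}(x^k,Z)\to0$. In case a) this holds almost surely.*

**Theorem 7.** *Let Assumptions 1 and 2 hold, let $\varphi_0=0$, and let each $f_i$ have a locally Lipschitz gradient. Let the indices be independent and uniform. For every $x^0$ there is a constant $B$ such that, for all step sizes and all $K$,*

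$$
\sum_{k<K}\alpha_k\,\mathbb E\|\nabla\psi(x^k)\|^2\le\psi(x^0)-\inf\psi+B\sum_{k<K}\alpha_k^2.
$$

*In particular, $\alpha_k=\alpha/\sqrt{k+1}$ gives $\min_{k<K}\mathbb E\|\nabla\psi(x^k)\|^2=O(\ln K/\sqrt K)$ for every $\alpha>0$.*

#### 4.2.3 Comparison to existing theory

Theorem 8 of Schaipp et al. (2023) has the same order of convergence as Theorem 7. It assumes weakly convex losses, an $L$-smooth average, bounded gradient noise and $\alpha_k<1/L$. It therefore does not apply to the matrix factorization and network experiments of that paper, whereas Theorem 6 b) covers them with their `sqrt` schedule. The nonconvex results of Zhang et al. (2026) for Polyak steps with momentum also assume global smoothness and a growth condition on the noise.

The closest stability result is that of Asi and Duchi (2019, Thm. 1). It concerns convex losses, independent sampling and step sizes that decay sufficiently fast. For weakly convex losses, their stability theorem uses the full proximal model and a relative noise condition. Their convergence result for the truncated model is then conditional on bounded iterates.

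These works allow general sample spaces, and Schaipp et al. (2023) allow general convex regularizers and give explicit constants. We need finitely many losses, and our constants $R_0$ and $B$ are not explicit.

### 4.3 Comparing the shrinkage of `SPS` and `ProxSPS`

Let $\varphi_0=0$, fix a constant step size, and run `SPS` on the regularized losses $f_i+\varphi$. By Theorem 2 the iterates are bounded. However, the exponential shrinkage of Theorem 5 can be lost.

Take $f(x)=x_1^4(1+|x_2|)$ and $x^0=(R,1)$. If $x_1$ is large and $\frac12\le|x_2|\le2$, the Polyak step size equals $(1+|x_2|)x_1^{-4}(1+O(x_1^{-2}))$. Hence

$$
x_2^+=-\operatorname{sign}(x_2)+O(x_1^{-2}),\qquad x_1^+=x_1-O(1/x_1).
$$

Thus `SPS` needs $\Omega(R^2)$ iterations to halve $x_1$. In contrast, `ProxSPS` reaches the ball of radius $R_0$ in $O(\ln R)$ iterations.

## 5 Conclusion

A lower bound on the losses and a proximal step for the weight decay suffice to make a stochastic method globally stable on tame problems of polynomial growth. No tuning of the step size is needed for boundedness, and none of its scale for convergence to stationarity. Two questions remain open: how large $R_0$ is for specific architectures, and whether Assumption 2 is needed when the step sizes vanish.

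## A Missing Proofs

### A.1 Gauges and the cycle inequality

A *gauge* on $\mathbb R^d$ consists of a finite partition into definable $C^1$ submanifolds, called *pieces*, and a bounded definable vector-valued map $G$ that is $C^1$ on each piece.

Let $\xi$ be tangent at a point to the piece containing it. If $h$ is $C^1$ on that piece, we write $\xi h$ for the derivative of $h$ along $\xi$. In particular, if $x$ is a block of coordinates, then $\xi x$ is the corresponding block of $\xi$. We call $\xi$ *$G$-small* if $\|\xi G\|\le1$. The small vectors at a point form a symmetric convex set, and the sum of two $2G$-small vectors is $G$-small.

Refining the partition or appending components to $G$ shrinks the set of small vectors. By cell decomposition, a *sufficiently fine* gauge meets any finite list of requirements of these kinds:

- A given definable function is $C^1$ on the pieces, and a given definable set is a union of pieces.
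- A given definable function $h$, bounded on a given definable set, satisfies $\|\xi h\|\le\varepsilon$ there for all small $\xi$.
- A given definable map sends pieces into pieces, and small vectors to small vectors, of a given gauge.

For vector-valued functions $z,z'$, define

$$
T_\xi(z,z'):=\tfrac12\langle\xi z+\xi z',\,z'-z\rangle.
$$

Let $z,z',z_0,\sigma,\rho$ be definable functions with $\|z-z_0\|,\|z'-z_0\|\le K\rho$ and $0<\sigma\le K\rho$ for a constant $K$. Put $r:=\xi\rho/\rho$ and

$$
Q(y):=\langle\xi z_0,y-z_0\rangle+\tfrac r2\|y-z_0\|^2.
$$

Given $\varepsilon>0$, the small vectors of a sufficiently fine gauge satisfy

$$
\|\xi z-\nabla Q(z)\|\le\varepsilon\rho,\qquad |T_\xi(z,z')-Q(z')+Q(z)|\le\varepsilon\rho\|z'-z\|, \tag{9}
$$

$$
|\xi\sigma/\sigma-\xi\rho/\rho|\le\varepsilon\sqrt{\rho/\sigma}. \tag{10}
$$

The first bound in (9) comes from differentiating the bounded function $(z-z_0)/\rho$. The second follows because the trapezoidal rule is exact for the affine field $\nabla Q$. For (10), differentiate $2\sqrt{\sigma/\rho}$. We call $z_0$ the *base point* and $\rho$ the *scale* in (9).

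From now on the first variable is a time $t$. A *velocity* is a vector with $\xi t=1$. For every gauge and all large $t$, there is a small velocity at every point with first coordinate $t$. This follows from Lemma 9 for the projection onto $t$, since a bounded definable function of $t$ has a derivative tending to zero.

**Theorem 8 (cycle inequality).** *Let $G$ be a gauge in the variables $(t,y,y')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ and let $\delta>0$. There is $t_0$ such that, for all $t\ge t_0$ and all finite sequences $y_0,y_1,\dots,y_J=y_0$,*

$$
\sum_{k<J}\Big[\sup_\xi T_\xi(y_k,y_{k+1})+\delta\|y_{k+1}-y_k\|^2\Big]\ge0.
$$

*The $k$-th supremum is over the $G$-small velocities at $(t,y_k,y_{k+1})$.*

### A.2 Proof of Theorem 1

Put $L=e^t$ and $R=e^L$. On the set where $t\ge0$ and $\|x\|,\|x'\|\le36R$, consider the definable functions

$$
\frac xR,\qquad\frac{x'}R,\qquad\kappa_i=\frac{\ln(f_i(x)+R^p)}L\quad(1\le i\le N),\qquad\kappa_0=\frac{\ln(\|\Delta\|+R^{-q-1})}L,
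$$

where $\Delta=x'-x$. They are bounded, by Assumption 2. Choose a gauge in $(t,x,x')$ such that their derivatives along small vectors are at most $\varepsilon$ in norm. We also require that, on each piece, $x$ stays in one stratum of (1).

Let $\xi$ be a small velocity and $D:=\xi/L$, so that $DR=R$ and $DL=1$. The first two functions give

$$
\|Dx-x\|\le\varepsilon R/L,\qquad\|Dx'-x'\|\le\varepsilon R/L. \tag{11}
$$

Next, $D\ln(f_i(x)+R^p)=\kappa_i+\xi\kappa_i\ge p-\varepsilon$. By (1), this means

$$
\langle g,Dx\rangle\ge(p-\varepsilon)f_i(x)-\varepsilon R^p\qquad\text{for all }g\in\partial f_i(x).
$$

In the same way, $\kappa_0\le1+o(1)$ gives $D\|\Delta\|\le(1+\varepsilon+o(1))\|\Delta\|+O(R^{-q-1})$. Since $T_D(x,x')=\langle Dx,\Delta\rangle+\frac12\|\Delta\|\,D\|\Delta\|$, we obtain for large $t$

$$
T_D(x,x')+\|\Delta\|^2/L\le\langle Dx,\Delta\rangle+(\tfrac12+\varepsilon)\|\Delta\|^2+R^{-q}\|\Delta\|. \tag{12}
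$$

Apply Theorem 8 with $\delta=1$ to the cycle $x^j,\dots,x^l,x^j$, and divide by $L$. By (11), all suprema are finite, and the closing edge contributes

$$
\tfrac12\|x^j\|^2-\tfrac12\|x^l\|^2+O(R^2/L).
$$

On the other edges, choose velocities that attain the suprema up to a total error of $R^2/L$. Let $v_k$ be the vector $Dx$ of the $k$-th edge. Then (2) holds, and (12) gives (3) for large $R$. ∎

### A.3 Proof of Theorem 8

We move the cycle onto smaller and smaller definable sets. An extra coordinate $s\ge0$ records the distances by which the points have been moved.

For $b=(a,s)$ and $b'=(a',s')$ in $\mathbb R^n\times[0,\infty)$, a gauge $G$ in $(t,b,b')$, and $\delta>0$, put

$$
\ell(b,b'):=\|a'-a\|+s+s',\qquad\omega_{G,\delta}(b,b'):=\sup_\xi T_\xi(b,b')+\delta\,\ell(b,b')^2.
$$

The supremum is over the $G$-small velocities. The *weight* of a sequence of points is the sum of $\omega_{G,\delta}$ over its edges.

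A *family* is a definable set $X\subset\mathbb R\times\mathbb R^n$ with fibers $X_t$. Only large $t$ matter, and the dimension of a family means that of its fibers. We prove the following statement for every family. Theorem 8 is the case $X_t=\mathbb R^n$ and $s=0$.

> $(\ast)$ For all $G$ and $\delta$, and all large $t$, every cycle in $X_t\times[0,\infty)$ has nonnegative weight.

**Step 1: the induction.** An *$m$-sheet* is a family which, after a fixed permutation of coordinates, has the form $M_t=\{(u,h(t,u)):u\in U_t\}$. Here $U_t\subset\mathbb R^m$ is open, and $h(t,\cdot)$ is $C^1$ with all partial derivatives of its components bounded by $1$.

Every family of dimension at most $m$ is a union of finitely many $m$-sheets and a family of lower dimension. To see this, sort the regular points according to a coordinate $m$-plane onto which the tangent space projects with maximal Jacobian. Cell decomposition splits each class into graphs over that plane, and Cramer's rule bounds their derivatives.

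Say that $X$ has *type* $(m,k)$ if it is the union of $\{0\}$, of $k$ $m$-sheets, and of a family of dimension less than $m$. For $m\ge1$, type $(m,0)$ implies type $(m-1,k')$ for some $k'$. We use lexicographic induction on the type, and may assume $\delta\le1/4$.

For type $(0,0)$ we have $X_t=\{0\}$. Lemma 11 then applies with $\Sigma=\emptyset$ and any $\rho$. Every cycle lies in one of its boxes, and summing (15) over the cycle proves $(\ast)$.

Now let $X=M\cup Y$, where $M$ is an $m$-sheet and $Y$ has type $(m,k-1)$. Take $\eta$, $\Sigma$ and $F$ from Lemma 11, and put $X'_t:=\overline{Y_t\cup\Sigma_t}$. The family $X'$ has type $(m,k-1)$, so it satisfies $(\ast)$.

**Step 2: projection.** Let $\pi(y)=\pi(t,y)$ be a definable choice of a nearest point to $y$ in $X'_t$. Fix a partition of the $(t,y)$-space into pieces on which $\pi$ is $C^1$. For a velocity $\xi$ tangent to the piece of $(t,y)$, set

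$$
P(y):=\langle\xi\pi,\,y-\pi(y)\rangle.
$$

This number does not depend on $\xi$. Indeed, $t$ is a submersion on the piece at this point, so the difference of two such velocities is tangent to a $C^1$ curve in the piece with $t$ constant. The image of this curve under $\pi$ lies in $X'_t$ and passes through a nearest point to $y$. Its derivative is therefore orthogonal to $y-\pi(y)$.

For $b=(y,s)$, define

$$
\hat b:=\Big(\pi(y),\sqrt{s^2+\|y-\pi(y)\|^2}\Big)\in X'_t\times[0,\infty).
$$

**Step 3: blocks.** Repeat a given cycle periodically and cut it into consecutive blocks as follows. Suppose a block starts at $b=(y,s)$, and let $\rho:=\eta\operatorname{dist}(y,X'_t)$.

- If $s\ge\rho$, the block is a single edge.
- If $s<\rho$, then $y\in M_t$, and $b$ lies in the box $\mathcal B$ of Lemma 11. The block ends at the first later point outside $\mathcal B$.

If there is no such later point, the whole cycle lies in $\mathcal B$, and (15) shows that its weight is nonnegative. We may thus assume that all blocks end. Two blocks then start at the same position of the cycle, so some consecutive blocks make up a whole number of turns.

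Let $b'=(y',s')$ be the last point of a block and $b^-=(y^-,s^-)$ its predecessor. Put $\ell:=\ell(b^-,b')$ and $\Lambda:=\rho+\ell$. We claim that there are $\hat G$ and $\hat\delta>0$, independent of the cycle and of $t$, such that

$$
\text{weight of the block}\ \ge\ \omega_{\hat G,\hat\delta}(\hat b,\hat b')+P(y')-P(y). \tag{13}
$$

Summing (13) over those blocks and applying $(\ast)$ to $X'$ then completes the induction. If $\Lambda=0$, both sides of (13) vanish, so assume $\Lambda>0$.

**Step 4: the weight of a block.** Let $\xi$ be a small velocity of a sufficiently fine gauge in $(t,b,b^-,b')$. We require that it induces

- a $G$-small velocity at $(t,b^-,b')$,
- an $F$-small velocity at $(t,y,\rho)$,
- velocities at $(t,y)$ and $(t,y')$ that are tangent to the pieces from Step 2.

We also require the finitely many instances of (9) used below, with a tolerance $\varepsilon$ chosen last. Implied constants depend only on $\eta$.

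Suppose that $s<\rho$. Apply Lemma 11 with a vector $e$ of length $\rho$ in the direction of $y^--y$. Then use (9) with base point $(y,0)$ and scale $\rho$. This shows that the part of the block from $b$ to $b^-$ has weight at least

$$
T_\xi(b,b^-)+\rho\|y^--y\|-\tfrac{\delta}{20}\rho^2-O(\varepsilon\rho^2).
$$

The last edge has weight at least $T_\xi(b^-,b')+\delta\ell^2$.

Since $\eta\le1/2$, all points of $X_t$ within distance $\rho$ of $y$ lie in $M_t$. So $b'\notin\mathcal B$ implies $\|y^--y\|+\ell>\rho$. Distinguishing the cases $\ell\ge\rho/2$ and $\ell<\rho/2$ gives $\rho\|y^--y\|+\delta\ell^2\ge\delta\Lambda^2/9$. Therefore

$$
\text{weight of the block}\ \ge\ T_\xi(b,b^-)+T_\xi(b^-,b')+\big(\tfrac\delta{18}-O(\varepsilon)\big)\Lambda^2. \tag{14}
$$

If $s\ge\rho$, then $b^-=b$ and $\Lambda\le2\ell$, so (14) holds as well.

**Step 5: moving the endpoints.** The points $b$, $b^-$, $b'$, $\hat b$, $\hat b'$, $(\pi(y),0)$ and $(\pi(y'),0)$ lie within $O(\Lambda)$ of each other, and $\ell(\hat b,\hat b')=O(\Lambda)$. Let $Q$ be the quadratic in (9) with base point $b$ and scale $\Lambda$.

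The points $b$ and $\hat b$ have the same distance from $o:=(\pi(y),0)$, and $\xi o=(\xi\pi,0)$. Hence

$$
Q(b)-Q(\hat b)=\langle\nabla Q(o),b-\hat b\rangle=P(y)+O(\varepsilon\Lambda^2).
$$

The same holds for $b'$. By (9),

$$
T_\xi(b,b^-)+T_\xi(b^-,b')=T_\xi(\hat b,\hat b')+P(y')-P(y)+O(\varepsilon\Lambda^2).
$$

For small enough $\varepsilon$ and $\hat\delta$, the right-hand side of (14) is thus at least

$$
T_\xi(\hat b,\hat b')+\hat\delta\,\ell(\hat b,\hat b')^2+P(y')-P(y).
$$

Finally, apply Lemma 9 to the map $(t,b,b^-,b')\mapsto(t,\hat b,\hat b')$. It provides a gauge $\hat G$ all of whose small velocities come from such a $\xi$. Taking the supremum over them proves (13). ∎

### A.4 Proofs of Theorems 6 and 7

We use the following result of Benaïm et al. (2005, Thm. 3.6 and Prop. 3.27). Let $H$ be locally bounded, with closed graph and nonempty convex values. Let $y^{k+1}=y^k-a_k(d_k+e_k)$ be a bounded sequence such that

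- $a_k\to0$ and $\sum_k a_k=\infty$;
- the distance of $(y^k,d_k)$ to the graph of $H$ tends to zero;
- for every $T>0$, $\sup\{\|\sum_{k=j}^la_ke_k\|:\sum_{k=j}^la_k\le T\}\to0$ as $j\to\infty$.

Let $\psi$ be continuous and nonincreasing along solutions of $\dot x\in-H(x)$, with $\psi(x(t))<\psi(x(0))$ whenever $t>0$ and $x(0)\notin Z=H^{-1}(0)$. If $\psi(Z)$ is finite, then $\psi(y^k)$ converges and all accumulation points of $(y^k)$ lie in $Z$.

*Proof of Theorem 6.* The pair $(\psi,H)$ satisfies the projection formula. Hence $\psi(Z)$ is finite, and $\frac d{dt}\psi(x(t))=-\|\dot x(t)\|^2$ almost everywhere along solutions (Davis et al., 2020, Sec. 5; Bolte and Pauwels, 2021). This verifies the conditions on $\psi$.

By Theorem 5, the iterates stay in a deterministic ball. Let $d_{k,i}=ug+\lambda x^++h$ be the direction in (5) that results from using index $i$ at $x^k$. These directions are uniformly bounded, so $x^+-x^k=O(\alpha_k)$.

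Suppose that $x^k\to\bar x$ along a subsequence. We claim that every accumulation point of $d_{k,i}$ along it lies in $\partial f_i(\bar x)+\partial\varphi(\bar x)$. If $u=1$ eventually, this follows from closedness of the graphs. Otherwise Lemma 3 gives $f_i(x^k)\le\|g\|\|x^+-x^k\|$ infinitely often, so $f_i(\bar x)=0$. Then $\bar x$ minimizes $f_i$, so $0\in\partial f_i(\bar x)$. By convexity, $[0,1]\cdot\partial f_i(\bar x)\subset\partial f_i(\bar x)$, and the claim follows again.

In case a), take $a_k=\alpha_k$ and $d_k=\frac1N\sum_id_{k,i}$. The claim and compactness give the condition on the graph of $H$. The errors $e_k=d_{k,i_k}-d_k$ are bounded martingale differences. They satisfy the required condition almost surely because $\alpha_k\ln k\to0$ (Benaïm, 1999, Prop. 4.4).

In case b), apply the result to the iterates $x^{jN}$, with step sizes $N\alpha_{jN}$, no errors, and the average direction of each epoch. The conclusion passes to all iterates because $\Delta_k\to0$. ∎

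*Proof of Theorem 7.* By Theorem 5, the iterates stay in a ball that does not depend on the step sizes. All implied constants below refer to this ball. Since $f_i\ge0$, the descent lemma on a slightly larger ball gives $\|g\|^2=O(f_i(x))$.

By (5), $\|\Delta\|=O(\alpha)$. If $u<1$, then $f_i(x)\le\|g\|\|\Delta\|$, and so $\|g\|=O(\alpha)$. In all cases,

$$
\Delta=-\alpha(g+\lambda x)+\alpha(1-u)g-\alpha\lambda\Delta=-\alpha(g+\lambda x)+O(\alpha^2).
$$

The descent lemma for $\psi$ now gives $\mathbb E\psi(x^{k+1})\le\mathbb E\psi(x^k)-\alpha_k\mathbb E\|\nabla\psi(x^k)\|^2+B\alpha_k^2$. Summing over $k$ proves the claim. ∎

## B Auxiliary Lemmas

The first lemma bounds derivatives by evaluating them along definable sections. This is a known device in o-minimal Lipschitz geometry (see Pawłucki, 2008), and closely related estimates appear in arXiv:2612.21513.

**Lemma 9 (lifting).** *Let $G$ be a gauge, and let $\Phi$ be a definable map that is $C^1$ on its pieces. There is a gauge $F$ on the target of $\Phi$ such that, for every $z$, each $F$-small vector at $\Phi(z)$ equals $\xi\Phi$ for some $G$-small vector $\xi$ at $z$.*

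*Proof.* Passing to the graph of $\Phi$, we may assume that $\Phi$ is a projection $(x,z)\mapsto x$. Refine the pieces to a $C^1$ cell decomposition. It suffices to treat one cell $C$ over a base cell $X$, and then combine the resulting gauges.

By induction on $\dim X$, we may discard definable subsets of $X$ of lower dimension. The case $\dim X=0$ is trivial. After dropping the dependent coordinates, $X$ is open in some $\mathbb R^d$ and $C$ is open.

Let $\Pi(x,z)$ be the orthogonal projection onto the orthogonal complement of the range of $G_z(x,z)$. Then $\min_\zeta\|G_x\xi+G_z\zeta\|=\|\Pi G_x\xi\|$. For every differentiable section $z(x)$ of $C$, the chain rule gives

$$
\|(\Pi G_x)(x,z(x))\,\xi\|\le\big\|\xi\big[G(x,z(x))\big]\big\|.
$$

We first show that

$$
\Omega(x):=\{(\Pi G_x)(x,z)^\top e:\ (x,z)\in C,\ \|e\|\le1\}
$$

is bounded outside a set of lower dimension. Otherwise there are a coordinate direction $e_j$ and a segment parallel to it on which $\sup_z\|\Pi G_xe_j\|=\infty$. Choose $z_k(x)$, definably in $x$ and $k>0$, with $\|\Pi G_xe_j\|\ge k$. Along the segment, the curve $G(x,z_k(x))$ has speed at least $k$ except at finitely many points. But its components are uniformly bounded and have a uniformly bounded number of monotonicity intervals. This is impossible for large $k$.

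Where $\Omega(x)$ is bounded, there are $v_1,\dots,v_d\in\Omega(x)$ such that every element of $\Omega(x)$ is a combination of them with coefficients in $[-2,2]$. Indeed, take a basis of the span whose volume is at least half the supremum, and pad it with zeros.

Choose the $v_j$, and the points $z_j(x)$ that produce them, definably. Outside a set of lower dimension the $z_j$ are $C^1$. With $F_j(x):=G(x,z_j(x))$, we get for all $z$

$$
\|\Pi G_x\xi\|\le2\sum_j|\langle v_j,\xi\rangle|\le2\sum_j\|\xi F_j\|.
$$

So $F=2d\,(F_1,\dots,F_d)$ has the required property. ∎

For a sheet $M$ and $a\in M_t$, let $\operatorname{Tan}(a)$ denote the tangent space of $M_t$ at $a$.

**Lemma 10.** *Let $M$ be an $m$-sheet, let $G$ be a gauge in $(t,a,\rho)$, and let $\varepsilon>0$. There are $\eta>0$ and a family $\Sigma$ of dimension less than $m$ such that the following holds for large $t$, all $a\in M_t$ and all $0<\rho\le\eta\operatorname{dist}(a,\Sigma_t)$.*

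*(i) For each $v\in\operatorname{Tan}(a)$ with $\|v\|\le2\rho$, there is a $G$-small vector $w$ at $(t,a,\rho)$ with $wt=0$, $wa=v$ and $|w\rho|\le\varepsilon\rho$.*

*(ii) If $a'\in M_t$ and $\|a'-a\|\le2\rho$, then $\operatorname{dist}(a'-a,\operatorname{Tan}(a))\le\varepsilon\|a'-a\|^2/\rho$.*

*Proof.* For $m=0$ take $\Sigma=\emptyset$. Otherwise write $a(t,u)=(u,h(t,u))$. Call $\rho>0$ *bad* at $(t,u)$ if (i) fails, and let $\rho_0(t,u)\in[0,\infty]$ be the infimum of the bad values. This function is definable.

We first show that $\rho_0>0$ outside a definable set with empty interior. Append $\min\{\sqrt{|\rho|},1\}$ to $G$, and let $F$ be the gauge in $(t,a)$ given by Lemma 9. Outside a set with empty interior, the map $(t,u)\mapsto(t,a)$ is locally $C^1$ with values in one piece of $F$. At such a point there is $c>0$ such that $(0,v)$ is $F$-small for all tangent $v$ with $\|v\|\le c$.

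Now let $\|v\|\le2\rho\le\min\{c,1\}$. Lift $(0,cv/(2\rho))$ and scale back. This gives a $G$-small $w$ with $|w\rho|\le4\rho^{3/2}/c$. So all sufficiently small $\rho$ satisfy (i).

Where $0<\rho_0<\infty$, choose definably a bad value $\rho_1\le2\rho_0$. Decompose the domain of $h$ into cells such that the following holds on each open cell.

- The map $h$ is $C^3$.
- Either $\rho_0=\infty$, or $\rho_1$ is defined and $C^2$, and $(t,a,\rho_1)$ stays in one piece of $G$.
- Where defined, each component $\chi$ of $D_uh$ and of $G(t,a,\rho_1)$ is $C^2$. The functions $\partial_{u_j}^2\chi$ and $|\partial_{u_j}\rho_1|-\varepsilon/(2m)$ have constant sign.

Let $V$ be the union of the open cells. Suppose that $V_t$ contains the open ball of radius $\tau$ around $u$, which then lies in a single cell. Each $\chi$ is bounded, and is convex or concave along coordinate segments. Hence $\|\nabla_u\chi\|\le K/\tau$ on the ball of radius $\tau/2$, with $K$ independent of $t$, $u$ and $\tau$. By Taylor's formula, (ii) holds for $\rho\le\eta_1\tau$ if $\eta_1$ is small enough.

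Suppose that $\rho_1(t,u)\le2\eta_1\tau$. If $|\partial_{u_j}\rho_1|>\varepsilon/(2m)$ on the cell, positivity of $\rho_1$ on the ball forces $\rho_1(t,u)\ge\varepsilon\tau/(2m)$. This is excluded for small $\eta_1$, so $|\partial_{u_j}\rho_1|\le\varepsilon/(2m)$ for all $j$.

Differentiate $u\mapsto(t,a,\rho_1)$ along vectors of length at most $2\rho_1$. For small $\eta_1$, the resulting vectors verify (i) at $\rho=\rho_1$, although $\rho_1$ is bad. This contradiction shows that $\rho_0(t,u)>\eta_1\tau$.

Finally, put $\Sigma_t:=\overline{M_t}\setminus a(t,V_t)$, which has dimension less than $m$ for large $t$. Let $u\in V_t$, and let $u^*$ be a nearest point outside $V_t$. The map $a(t,\cdot)$ is $n$-Lipschitz on $[u,u^*)$, and its limit at $u^*$ lies in $\Sigma_t$. So we can take $\tau=\|u-u^*\|\ge\operatorname{dist}(a,\Sigma_t)/n$. If $V_t=\mathbb R^m$, every $\tau$ is allowed. The lemma follows with $\eta=\eta_1/n$. ∎

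**Lemma 11 (local potential).** *Let $M$ be an $m$-sheet, let $G$ be a gauge in $(t,b,b')$, and let $0<\delta\le1/4$. There are $\eta\in(0,1/2]$, a family $\Sigma$ of dimension less than $m$, and a gauge $F$ in $(t,y,\rho)$ with the following property.*

*Let $t$ be large, $y\in M_t$ and $0<\rho\le\eta\operatorname{dist}(y,\Sigma_t)$. Let $\xi$ be an $F$-small velocity at $(t,y,\rho)$, and let $e\in\mathbb R^n$ with $\|e\|\le\rho$. Put $r:=\xi\rho/\rho$ and*

$$
\mathcal B:=\{(a,s):a\in M_t,\ \|a-y\|\le\rho,\ 0\le s\le\rho\},
$$

$$
Q(a,s):=\langle\xi y+e,a-y\rangle+\tfrac r2\big(\|a-y\|^2+s^2\big).
$$

*Then there is a function $W$ on $\mathcal B$ with $|W-Q|\le\delta\rho^2/40$ and*

$$
W(b')-W(b)\le\omega_{G,\delta}(b,b')\qquad\text{for all }b,b'\in\mathcal B. \tag{15}
$$

*Proof.* All implied constants are absolute, and $\varepsilon$ is a sufficiently small absolute multiple of $\delta$. The letter $a_0$ denotes a point of $M_t$ with $\|a_0-y\|\le\rho$.

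**Step 1: the gauges.** Choose a gauge $G_1$ in $(t,a_0,\rho,\sigma,b,b')$ whose small vectors

- induce $2G$-small vectors at $(t,b,b')$,
- satisfy (9) for the points $b$, $b'$ and $(a_0,\sigma)$, with base point $(a_0,0)$, scale $\ell=\ell(b,b')$ and $K=4$,
- satisfy (10) for the pairs $(\sigma,\rho)$ and $(\ell,\rho)$, with $K=4$.

By Lemma 9, there are gauges $G_2$ in $(t,a_0,\rho,\sigma)$ and $G_3$ in $(t,a_0,\rho)$ such that small vectors lift from $G_3$ to $G_2$ and from $G_2$ to $G_1$.

Take $\Sigma$ and $\eta$ from Lemma 10 for the gauge $2G_3$. Replace $\eta$ by $\min\{\eta,1\}/2$, so that Lemma 10 applies with the same $\rho$ at every $a_0$.

By Lemma 9 again, choose $F$ so that its small vectors lift to vectors at $(t,y,\rho,a_0)$ with two properties. They induce $2G_3$-small vectors, and they satisfy (9) for $a_0$ with base point $y$ and scale $\rho$.

**Step 2: the potential.** Lift $\xi$ to $a_0$ in this way. Then $\|\xi a_0-\nabla_aQ(a_0,0)\|\le2\rho$. Cancel the tangential part of this difference by adding a vector from Lemma 10 (i). We obtain a $G_3$-small velocity $\zeta$ with

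$$
\zeta a_0=\nabla_aQ(a_0,0)+\nu,\qquad\nu\perp\operatorname{Tan}(a_0),\qquad\|\nu\|\le2\rho,\qquad|\zeta\rho/\rho-r|\le\varepsilon.
$$

For $0<\sigma\le\rho$, lift $\zeta$ to a $G_2$-small velocity. Make these choices definably in $(a_0,\sigma)$, and put $\theta(a_0,\sigma):=\zeta\sigma-r\sigma$. By (10), $|\theta|\le2\varepsilon\sqrt{\rho\sigma}$. Define

$$
\bar\theta(a,\sigma):=\inf_{a_0}\Big\{\theta(a_0,\sigma)+4\varepsilon\sqrt{\rho/\sigma}\,\|a-a_0\|\Big\},\qquad W(a,s):=Q(a,s)+\int_0^s\bar\theta(a,\sigma)\,d\sigma.
$$

The function $\bar\theta$ is definable, hence measurable, and it is $4\varepsilon\sqrt{\rho/\sigma}$-Lipschitz in $a$. Points with $\|a_0-a\|>\sigma$ do not affect the infimum, so

$$
\inf_{\|a_0-a\|\le\sigma}\theta(a_0,\sigma)\le\bar\theta(a,\sigma)\le\theta(a,\sigma). \tag{16}
$$

In particular, $|W-Q|\le2\varepsilon\rho^2\le\delta\rho^2/40$.

**Step 3: one edge.** Let $b=(a,s)$ and $b'=(a',s')$ lie in $\mathcal B$. We may assume that $\ell>0$ and $\omega_{G,\delta}(b,b')<\infty$, since (15) is trivial otherwise. Note that $\ell\le4\rho$, and put

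$$
E:=\ell^2+\sqrt{\rho\ell}\,\|a'-a\|.
$$

Take any $0<\sigma\le\min\{\ell,\rho\}$ and any $a_0$ with $\|a_0-a\|\le\sigma$. Lift the corresponding $\zeta$ to a $G_1$-small velocity, and put $\beta:=\zeta\ell/\ell-r$. By (10), $|\beta|\le3\varepsilon\sqrt{\rho/\ell}$. With $o:=(a_0,0)$, estimate (9) reads

$$
\zeta z=\nabla Q(z)+(\nu,0)+\beta(z-o)+O(\varepsilon\ell)\qquad\text{for }z\in\{b,b',(a_0,\sigma)\}.
$$

For $z=(a_0,\sigma)$, this gives

$$
\theta(a_0,\sigma)=\beta\sigma+O(\varepsilon\ell). \tag{17}
$$

By Lemma 10 (ii) at $a_0$, we have $\langle\nu,a'-a\rangle=O(\varepsilon\ell^2)$. Also, $\beta(\|a'-a_0\|^2-\|a-a_0\|^2)=O(\varepsilon E)$. So the choices $z=b$ and $z=b'$ give

$$
T_\zeta(b,b')=Q(b')-Q(b)+\tfrac\beta2(s'^2-s^2)+O(\varepsilon E).
$$

We absorb the error by perturbing $\zeta$ along the sheet. By Lemma 10 (ii), there is $v\in\operatorname{Tan}(a)$ with $\|v\|\le\rho$ and $\langle v,a'-a\rangle\ge\frac\rho2\|a'-a\|$. Take the vector $w$ from Lemma 10 (i) and lift it to $G_1$, with $a$ in the role of $a_0$. By (10), $|w\ell/\ell|\le3\varepsilon\sqrt{\rho/\ell}$. Hence (9) gives

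$$
T_w(b,b')\ge\tfrac\rho2\|a'-a\|-O\big(\varepsilon\ell^2\sqrt{\rho/\ell}\big).
$$

Both $\zeta$ and $w$ induce $2G$-small vectors at $(t,b,b')$. Therefore $\zeta+\frac12\sqrt{\ell/\rho}\,w$ is a $G$-small velocity there. Insert it in the definition of $\omega_{G,\delta}$ and use $\delta\le1/4$. For an absolute constant $K_1$, we obtain

$$
\tfrac\beta2(s'^2-s^2)\le\Theta:=\omega_{G,\delta}(b,b')-Q(b')+Q(b)-(\delta-K_1\varepsilon)E. \tag{18}
$$

The number $\Theta$ does not depend on $a_0$ or $\sigma$.

**Step 4: integration.** Suppose that $s\ne s'$, and let $\sigma$ lie strictly between them. By (16), (17) and (18),

$$
\operatorname{sign}(s'-s)\,\bar\theta(a,\sigma)\le\frac{2\sigma\Theta}{|s'^2-s^2|}+O(\varepsilon\ell).
$$

Integrating gives $\int_s^{s'}\bar\theta(a,\sigma)\,d\sigma\le\Theta+O(\varepsilon\ell^2)$. This also holds for $s=s'$, because (18) then says that $\Theta\ge0$.

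The Lipschitz bound on $\bar\theta$ yields

$$
\int_0^{s'}|\bar\theta(a',\sigma)-\bar\theta(a,\sigma)|\,d\sigma\le8\varepsilon\sqrt{\rho\ell}\,\|a'-a\|.
$$

Adding these two estimates, we find

$$
W(b')-W(b)\le\omega_{G,\delta}(b,b')-(\delta-O(\varepsilon))E,
$$

which proves (15). ∎
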